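# Curse of Dimensionality in Certifying Indexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which metric spaces with measure suffer from the curse of dimensionality, for a class of exact indexing schemes that we call certifying. Preprocessing and search are arbitrary. Every datapoint carries a hidden tag of $\ell$ bits, every memory cell forbids some combinations of a tag and a location, and the cells read must justify the answer. The usual trees, pivot tables and inverted files need $\ell=O(\log n)$. With $\ell=nd$, the class contains every deterministic data structure on the Hamming cube.

For $n$ i.i.d. points of any finite domain, we show that one geometric quantity, the capacity, gives the entire trade-off between time and storage. The result is tight up to factors $n^{o(1)}$ when points, cells and tags have $n^{o(1)}$ bits. On Hamming cubes, spheres and Gaussian spaces of dimension $d=\omega(\log n)$, an index with $2^{o(d)}$ such cells needs time $n^{1-o(1)}/\ell$. This proves the curse of dimensionality conjecture for tags of up to $n^{1-\varepsilon}$ bits.

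We also show that concentration of measure does not decide the matter: every exponent in $(0,1]$ is the optimal query exponent of some normal Lévy family.

## 1. Introduction

Exact similarity search appears to admit no index much faster than the linear scan once the dimension $d$ is large compared with the logarithm of the number $n$ of datapoints. Volnyansky and Pestov [Vol09] proved this for pivot tables built on random samples, and traced the effect to concentration of measure. Pestov [Pes13] went on to prove a lower bound $\Omega(n^{1/4})$ for metric trees, and called for a notion of intrinsic dimension equivalent to indexability.

Two questions lie behind this work. Does the curse belong to the data, or only to these particular schemes? And which property of the domain is responsible for it?

We answer both questions for *certifying indexes* (Sect. 4). Such an index may depend on the dataset in any way, store a point many times, and search its memory by any algorithm. We restrict only the form in which it justifies an answer. The restriction has a parameter, the tag length $\ell$, and on the Hamming cube it disappears at $\ell=nd$. Our lower bounds lose only a factor $\ell$.

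The property responsible for the curse is large *capacity* (Sect. 5), which can be estimated by hypercontractive inequalities (Sect. 6). The central step is a lemma of statistical learning (Sect. 7). It says that, however the index was built, a fresh random point can be given a tag in such a way that any fixed cell is very unlikely to forbid it.

Our conclusions (Sect. 8) are as follows, for cells and tags of $n^{o(1)}$ bits.

1. On every finite domain whose points have $n^{o(1)}$ bits, the capacity determines the optimal trade-off between time and storage. An inverted file whose buckets are chosen before the sample is drawn attains it.
2. On the classical high-dimensional domains, storage $2^{o(d)}$ forces time $n^{1-o(1)}$. Every normed space of sufficiently high dimension also carries a hard distribution.
3. Some concentrated domains can be searched exactly in time $n^{a+o(1)}$ and no faster, for any prescribed $a\in(0,1)$.

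We do not prove the conjecture for unrestricted data structures, and we do not treat algorithms that may err.

## 2. Domains, samples, and queries

A *domain* is a metric space $(\Omega,\rho)$ with a Borel probability measure $\mu$. The dataset $X=(x_1,\dots,x_n)$, $n\ge2$, is an i.i.d. sample from $\mu$. Queries are drawn independently of $X$ from a probability space $(\mathcal Q,\nu)$. We consider three kinds.

* A *range query* is a closed ball $B$, and asks for the datapoints in $B$. Here $\nu$ is any distribution on balls.
* A *nearest neighbour query* is a point $q$, and asks for a datapoint at distance $\rho(q,X)$ from $q$. Here $(\mathcal Q,\nu)=(\Omega,\mu)$.
* A *$c$-approximate query*, $c\ge1$, is drawn in the same way and asks for a datapoint within $c\rho(q,X)$ of $q$.

In [Vol09] only distance computations are charged. That measure is unsuitable once reasoning beyond the triangle inequality is allowed, since $d+1$ distances locate a query in $\mathbb R^d$. We therefore count memory accesses, as in the cell probe model, and regard all computation as free.

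The *storage* $S$ is the number of memory cells, and the *time* $t(q)$ is the number of cells read. By convention $S\ge n$ and $t(q)\ge1$, and the time of a range query is at least the number of datapoints in the ball, counted with multiplicity. We write $\bar S$ and $\bar T$ for the expected storage and time.

All sets are assumed measurable, and classes of sets are assumed well-behaved in the sense of [Blu89]. These assumptions are automatic for finite domains. In asymptotic statements $d\to\infty$ and $n=n_d\to\infty$, and the subscript $d$ is usually omitted.

## 3. The curse of dimensionality

The Hamming cube $\Sigma^d=\{-1,1\}^d$ carries the uniform measure and the normalized Hamming distance. The following conjecture is stated in [Ind04] and motivates [Vol09].

**Conjecture.** *Let $d=\omega(\log n)$ and $d=n^{o(1)}$. A data structure that answers exact nearest neighbour queries on $n$ points of $\Sigma^d$ in time $d^{O(1)}$ needs storage $n^{\omega(1)}$.*

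For unrestricted structures of polynomial size, the best known lower bound on time is $\Omega(d/\log n)$ [Bar02], with an improvement for nearly linear storage [Pat09]. Bounds close to $n$ have been derived only from complexity hypotheses [Rub18, Gaj26]. Our results use no such hypothesis.

## 4. Certifying indexes

An exact search has to establish that certain locations, such as those closer to the query than the reported neighbour, are not occupied by datapoints. We formalize the evidence it may use.

**Definition 4.1.** A *format* consists of a finite set $\mathcal T$ of *tags* and a class $\mathcal E$ of subsets of $\mathcal T\times\Omega$, called *records*. It has *tag length* $\ell\ge1$ if $|\mathcal T|\le2^\ell$. It has *width* $w\ge\log_2n$ if, for every $Y\subset\Omega$ with $|Y|\le2n$, the records cut out at most $2^w$ different subsets of $\mathcal T\times Y$. A sequence of formats is *light* if $w\ell=n^{o(1)}$.

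The format may depend on $\Omega,\mu,\nu$ and $n$, but is fixed before $X$ is drawn. Records described by $w$ bits have width $w$. Real parameters are also allowed: if $\mathcal E$ has VC dimension $\Delta\ge1$, Sauer's lemma gives $w=O(\Delta(\ell+\log n))$.

A record lists forbidden pairs of a tag and a location. A family of records *excludes* a point $y\in\Omega$ if its union contains $\mathcal T\times\{y\}$.

**Definition 4.2.** A *certifying index* on $X$ assigns a tag $\tau_i$ to each datapoint $x_i$, and a record to each memory cell. Every stored record must be *true*, meaning that it contains none of the pairs $(\tau_i,x_i)$. The records of the cells read by a query must exclude:

* every $y\in B\setminus X$, for a range query $B$;
* every $y$ with $\rho(q,y)<\rho(q,X)$, for a nearest neighbour query $q$;
* every $y$ with $c\rho(q,y)<\rho(q,x)$, for a $c$-approximate query $q$ answered by $x$.

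The tags and the stored records are arbitrary functions of the whole dataset. Tags need not be stored or read, and cells may contain additional information for navigation. Our lower bounds hold even if the search is told which cells to read. Randomized schemes that never err are covered by fixing their random bits.

**Example 4.3 (Trees and pivot tables).** Consider a tree that stores each datapoint once. Tag a point by its position in the order of the leaves, so that $\ell=\lceil\log_2n\rceil$. Suppose that the points below a node occupy an interval $I$ of positions and lie in a region $R$. The node then carries the record
$$I\times(\Omega\setminus R).$$
A stored datapoint is the case where $I$ and $R$ are singletons. An entry of a pivot table is the case where $I$ is a singleton and $R$ is a sphere.

This covers metric trees, k-d trees, R-trees and vector approximation files. Pruning may use the intersection of all the regions known to contain a point, and any geometric fact about that intersection.

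**Example 4.4 (Inverted files).** Here one tag suffices. Fix a linear order on $\Omega$. To store a *bucket* $A\subset\Omega$, list its datapoints as $a_1\le\dots\le a_m$, and add sentinels $a_0=-\infty$ and $a_{m+1}=+\infty$. Use $m+1$ linked cells. The $i$-th cell holds the name of $A$ and the points $a_i,a_{i+1}$, and carries the record
$$\mathcal T\times\{y\in A:\ a_i<y<a_{i+1}\}.$$
Reading the bucket reveals $X\cap A$ and excludes the rest of $A$. For a fixed $A$, the expected number of cells is $1+n\mu(A)$.

Buckets may overlap, and may be selected from a class of small VC dimension after seeing $X$. This covers hashing without false negatives and subdivisions of space with replication.

**Example 4.5 (Arbitrary structures).** Take any deterministic cell probe structure that returns a nearest datapoint in $\Sigma^d$. Let $\mathcal T=(\Sigma^d)^n$, so that $\ell=nd$, and tag every datapoint by $X$ itself. A cell with address $j$ and content $z$ carries the record
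$$\{(X',y):\ y\notin X',\ \text{or the $j$-th cell built from $X'$ does not contain $z$}\}.$$
This record is true. If $X'$ agrees with $X$ on all the cells read, it receives the same answer, and so contains no closer point. Hence the structure is certifying. Its width is the word length plus $\lceil\log_2S\rceil$.

Between these extremes, a tag may contain the positions of a point in many trees, together with any global summary of the dataset.

Given formats and a bound on storage, we say that *almost all queries take time at least $t_0$* if the following holds with probability $1-o(1)$ over $X$: for every certifying index on $X$ of that format and size, the faster queries have measure $o(1)$.

## 5. Concentration and capacity

Domains $\Omega_d$ form a *normal Lévy family* if, for some constants $C,C'>0$, the $\varepsilon$-neighbourhood of every set of measure at least $1/2$ has measure at least $1-Ce^{-C'\varepsilon^2d}$. Examples are the spheres and all products of $d$ probability spaces with the normalized Hamming distance [Led01].

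Concentration says that a set $A$ is large if it contains *all* the points near a sizeable set $Q$ of queries. An index, however, can use many sets $A$, each containing a small share of these points. The next definition takes such sets into account.

**Definition 5.1.** Let $\beta>0$. A finite measure $\pi$ on $\mathcal Q\times\Omega$ is *$\beta$-diffuse* if
$$\pi(Q\times A)\le(\nu(Q)+\beta)\,(1+n\mu(A))\qquad\text{for all }Q\subset\mathcal Q,\ A\subset\Omega. \tag{1}$$
For range queries, put $\mathcal I=\{(B,y):B\in\mathcal Q,\ y\in B\}$. The *capacity* is
$$\operatorname{cap}(\beta)=\sup\{\pi(\mathcal I):\ \pi\text{ is $\beta$-diffuse}\}.$$

The capacity depends only on the domain, the query distribution, $n$ and $\beta$. The parameter $\beta$ will be the price of one cell of storage in units of time.

## 6. Correlated pairs and the radius of queries

We obtain diffuse measures from pairs of points that are weakly correlated, yet closer to each other than a query is to the dataset.

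**Definition 6.1.** Let $\pi$ be a probability measure on $\Omega\times\Omega$ with both marginals $\mu$. It is a *$c$-near coupling* if, for some radii $r=r_d$,
$$\pi\{\rho(q,y)\le r\}\to1,\qquad(\mu\otimes\mu)\{\rho(q,y)\le cr\}=o(1/n).$$
For $c=1$ we speak of a *near coupling*. It has *type* $(u,v,M)$, where $u,v>0$ and $M\ge1$, if
$$\pi(Q\times A)\le M\,\mu(Q)^{1/(1+u)}\mu(A)^{1/(1+v)}\qquad\text{for all }Q,A\subset\Omega.$$
It has *correlation* $\sigma$ if it has type $(u,\sigma^2/u,1)$ for every $u>0$.

**Theorem 6.2** (Bonami, Beckner, Nelson; see [ODo14], Sects. 10.1 and 11.1). *Let $(s_i,s_i')$, $i\le d$, be independent pairs of uniform signs, or of jointly Gaussian standard variables, with $\mathrm E s_is_i'=\sigma\in(0,1]$. If $u,v>0$ and $uv=\sigma^2$, then*
$$\mathrm E f(s)g(s')\le\|f\|_{1+u}\,\|g\|_{1+v}.$$

By a *classical domain* we mean the sphere $\mathbb S^{d-1}$, the Euclidean space $\mathbb R^d$ with the Gaussian measure, or a power $\Omega_0^d$. In the last case, $(\Omega_0,\rho_0,\mu_0)$ is a fixed finite domain whose measure is not a point mass. The power has the product measure and the metric $(\frac1d\sum_i\rho_0(x_i,y_i)^p)^{1/p}$, for a fixed $1\le p<\infty$. The Hamming cube is such a power.

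**Lemma 6.3.** *Let $d=\omega(\log n)$.*

*(a) A classical domain has a near coupling of correlation $\sigma=C_0\sqrt{\ln n/d}$, where $C_0$ does not depend on $n$ or $d$.*

*(b) For fixed $c>1$ and $\sigma\in(1-1/c,1)$, the cube $\Sigma^d$ has a $c$-near coupling of correlation $\sigma$.*

*Proof.* (a) In $\Omega_0$ choose distinct points $z,z'$ of positive mass. Put $\kappa=\min(\mu_0(z),\mu_0(z'))$ and
$$\phi=\kappa\bigl(\mathbf 1_z/\mu_0(z)-\mathbf 1_{z'}/\mu_0(z')\bigr).$$
Then $|\phi|\le1$ and $\phi$ has mean zero. Given correlated signs $s,s'$, draw the coordinates independently: $q_i$ from $(1+s_i\phi)\mu_0$ and $y_i$ from $(1+s_i'\phi)\mu_0$.

Apply Theorem 6.2 to $f(s)=P(q\in Q\mid s)$ and $g(s')=P(y\in A\mid s')$. These functions take values in $[0,1]$ and have means $\mu(Q)$ and $\mu(A)$. Hence the coupling has correlation $\sigma$.

The pair $(q_i,y_i)$ has density $1+\sigma\phi(q_i)\phi(y_i)$ with respect to $\mu_0\otimes\mu_0$. The mean of $\rho_0(q_i,y_i)^p$ is therefore smaller than for independent points, by $2\sigma\kappa^2\rho_0(z,z')^p$. Let $r^p$ be halfway between the two means. By Hoeffding's inequality, both exceptional probabilities in Definition 6.1 are $e^{-\Omega(\sigma^2d)}$. This is at most $n^{-2}$ if $C_0$ is large.

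In Gaussian space, take correlated Gaussian vectors. Their squared distance is distributed as $2(1-\sigma)\chi_d^2$, against $2\chi_d^2$ for independent ones. With $r^2=(2-\sigma)d$, the exceptional probabilities are again $e^{-\Omega(\sigma^2d)}$.

On the sphere, normalize these vectors. Their inner product is $\sigma+O(d^{-1/2})$ in probability, and so exceeds $\sigma/2$ with probability tending to one. For independent points this has probability at most $e^{-\sigma^2d/8}$.

(b) Take the correlated signs themselves. Choose a constant $r$ with $(1-\sigma)/2<r<1/(2c)$, and apply Hoeffding's inequality. ∎

**Lemma 6.4.** *Let $N_d$ be any normed space of dimension $d$, where $\ln d=\omega((\ln\ln n)^2)$. For every fixed $\sigma\in(0,1)$, some finitely supported measure on $N_d$ has a near coupling of correlation $\sigma$.*

*Proof.* Consider a Hamming cube made of $\lceil\ln n\rceil$ blocks of length $L=\lceil16\sigma^{-2}\ln\ln n\rceil$. Let $H$ be its normalized Hamming distance, and let $H^*\ge H$ be the largest normalized distance within a block.

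By Hoeffding's inequality, correlated pairs satisfy $H^*\le\frac12-\frac\sigma4$, except with probability at most $\lceil\ln n\rceil e^{-L\sigma^2/8}=o(1)$. Independent pairs satisfy $H\ge\frac12-\frac\sigma8$, except with probability $o(1/n)$.

The metric $\sqrt H$ embeds isometrically in $\ell_2^k$, and $H^*$ embeds isometrically in $\ell_\infty^k$, where $k=2^L\lceil\ln n\rceil=(\ln n)^{O(1)}$. For the second embedding, use $\|z\|_1=\max_{s\in\{\pm1\}^L}\langle s,z\rangle$ in each block.

Alon and Milman [Alo83] proved that for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that every normed space of large dimension $d$ contains a $(1+\varepsilon)$-isomorphic copy of $\ell_2^{k'}$ or of $\ell_\infty^{k'}$, with $k'\ge\exp(c_\varepsilon\sqrt{\ln d})$. Under our hypothesis, $k'\ge k$ eventually. Choose $\varepsilon$ so that
$$(1+\varepsilon)^2\left(\tfrac12-\tfrac\sigma4\right)<\tfrac12-\tfrac\sigma8,$$
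and transfer the cube and its coupling to $N_d$. In either case the gap between correlated and independent pairs survives. ∎

For fixed $a\in(0,1)$, let $W_a^d$ be the set of words of length $d$ over an alphabet of $m=\lceil d^{1/a}\rceil$ letters, with the uniform measure and the normalized Hamming distance. These domains form a normal Lévy family.

**Lemma 6.5.** *Let $d=(\log n)^{\omega(1)}$ and $d=n^{o(1)}$. Then $W_a^d$ has a near coupling such that, for all fixed $\gamma\in(0,a)$ and $p\ge1/\gamma$,*
$$\pi(Q\times A)\le n^{o(1)}\,\mu(Q)^{1-1/p}\mu(A)^\gamma\qquad\text{for all }Q,A.$$

*Proof.* Put $k=\lceil2\ln n/\ln(m/d)\rceil$. Then $k\to\infty$ and $k=o(\ln n)$. Independent words agree in at least $k$ places with probability at most $(d/m)^k\le n^{-2}$.

Obtain $y$ from $q$ by keeping each letter with probability $\varepsilon=2k/d$, and resampling it otherwise. At least $k$ letters are kept with probability tending to one, so this is a near coupling.

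On one coordinate, the coupling acts by the operator $Uf=\varepsilon f+(1-\varepsilon)\mathrm Ef$. Let $f\ge0$ and $\|f\|_{1/\gamma}=1$. Then $\mathrm Ef\le1$. Also $\varepsilon f\le\varepsilon m^\gamma\le1$ for large $d$, because $\varepsilon=d^{-1+o(1)}$ and $\gamma<a$. By convexity,
$$\mathrm E(Uf)^p\le\mathrm E(1+\varepsilon f)^p\le1+2^p\varepsilon .$$
Since $1/\gamma\le p$, Minkowski's integral inequality shows that norms from $L^{1/\gamma}$ to $L^p$ are submultiplicative under tensor products. Thus $U^{\otimes d}$ has norm at most $e^{2^p\varepsilon d}=e^{2^{p+1}k}=n^{o(1)}$. Now apply Hölder's inequality to $\pi(Q\times A)=\mathrm E[\mathbf 1_Q\,U^{\otimes d}\mathbf 1_A]$. ∎

## 7. Statistical learning theory

We use the Vapnik–Chervonenkis theorem in the following form.

**Theorem 7.1** ([Blu89], Appendix A2). *Suppose that a class $\mathcal H$ cuts out at most $\Pi$ subsets of any $2n$ points, and that $\varepsilon n\ge8$. The probability that some $H\in\mathcal H$ with $\mu(H)>\varepsilon$ contains no point of $X$ is at most $2\Pi\,2^{-\varepsilon n/2}$.*

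Fix a format of width $w$ and tag length $\ell$, and put
$$K=40\,w\ell\log_2n.$$
Call $X$ *typical* if the following holds for every $k\ge1$ and every assignment of tags: the set excluded by any $k$ true records has measure at most $8wk/n$.

**Lemma 7.2.** *The sample is typical with probability at least $1-1/n$.*

*Proof.* Let $\mathcal H_k$ be the class of sets excluded by $k$ records. It does not depend on $X$. The trace of such a set on $Y$ is determined by the traces of the $k$ records on $\mathcal T\times Y$, so we may take $\Pi=2^{wk}$.

True records never exclude a datapoint, whatever the tags are. By Theorem 7.1 with $\varepsilon=8wk/n$, the probability of failure is at most
$$\sum_{k\ge1}2^{1-3wk}\le\frac2{n^3-1}\le\frac1n.\qquad∎$$

A single true record may forbid nearly all of $\mathcal T\times\Omega$, and a point may be excluded only by many records together. The next lemma nevertheless distributes the work of exclusion among individual records, so that each receives a small share.

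**Lemma 7.3.** *Let $X$ be typical, and let $E_1,\dots,E_S$ be records that are true for one assignment of tags. There are functions $h_1,\dots,h_S:\Omega\to[0,1]$ such that:*

*(i) $1+n\int h_j\,d\mu\le K$ for every $j$;*

*(ii) $\sum_{j\in J}h_j(y)\ge1$ whenever the records $E_j$, $j\in J$, exclude $y$.*

*Proof.* A *tagging rule* assigns to each $y\in\Omega$, measurably, a probability distribution $\lambda_y$ on $\mathcal T$. Given a rule, put
$$h_j(y)=\lambda_y\{\tau:(\tau,y)\in E_j\}.$$
Property (ii) holds for every rule, by the union bound. We must find a rule that satisfies (i).

*Step 1: the bound on average.* Fix a probability distribution $\xi$ on $\{1,\dots,S\}$, and let
$$g(y)=\min_{\tau\in\mathcal T}\ \xi\{j:(\tau,y)\in E_j\}.$$
For $\theta\in(0,1]$, draw
$$k=\lceil(\ell+1)\ln2/\theta\rceil\le3\ell/\theta$$
records independently from $\xi$. If $g(y)\ge\theta$, the probability that they fail to exclude $y$ is at most $2^\ell(1-\theta)^k\le1/2$. So the expected measure of the excluded set is at least $\frac12\mu\{g\ge\theta\}$.

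Since $X$ is typical, that measure never exceeds $8wk/n$. Hence
$$\mu\{g\ge\theta\}\le\frac{48\,w\ell}{n\theta}.$$
Integrate over $\theta$, using the trivial bound for $\theta<1/n$:
$$n\int g\,d\mu\le1+48\,w\ell\ln n<K-1.$$
The rule that gives each $y$ a tag attaining the minimum in $g(y)$ therefore satisfies
$$\sum_j\xi_j\,n\!\int h_j\,d\mu<K-1. \tag{2}$$

*Step 2: one rule for all records.* As the rule varies, the vectors $(n\int h_j\,d\mu)_{j\le S}$ fill a convex set $\mathcal C\subset\mathbb R^S$. Suppose that $\mathcal C$ misses the open convex set
$$\mathcal O=\{z:\ z_j<K-1\text{ for all }j\}.$$
Then some $\xi\ne0$ satisfies $\inf_{\mathcal C}\langle\xi,\cdot\rangle\ge\sup_{\mathcal O}\langle\xi,\cdot\rangle$. Finiteness of the supremum forces $\xi\ge0$, so we may normalize $\xi$ to be a probability distribution. The supremum is then $K-1$, which contradicts (2). Thus $\mathcal C$ meets $\mathcal O$, and this gives (i). ∎

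**Theorem 7.4.** *Consider a certifying index with at most $S$ cells on a typical sample. For $G\subset\mathcal Q$, let $\mathcal X_G$ be the set of pairs $(q,y)$ such that $q\in G$ and the cells read by $q$ exclude $y$. Then every $\beta$-diffuse measure $\pi$ satisfies*
$$\pi(\mathcal X_G)\le K\left(\int_Gt\,d\nu+\beta S\right).$$

*Proof.* Let $Q_j$ be the set of queries in $G$ that read cell $j$, so that $\sum_j\nu(Q_j)\le\int_Gt\,d\nu$. By Lemma 7.3(ii), the indicator of $\mathcal X_G$ is at most $\sum_j\mathbf 1_{Q_j}(q)h_j(y)$. By (1) and Lemma 7.3(i),
$$\int\mathbf 1_{Q_j}(q)h_j(y)\,d\pi=\int_0^1\pi(Q_j\times\{h_j>\theta\})\,d\theta\le(\nu(Q_j)+\beta)\left(1+n\!\int h_j\,d\mu\right)\le K(\nu(Q_j)+\beta).$$
Sum over $j$. ∎

The sets $Q_j$ can be arbitrary. This is why no assumption on the search algorithm is needed.

## 8. Main results

### 8.1 The characterization

**Theorem 8.1.** *Let $(\Omega,\rho,\mu)$ be any finite domain. Let $\mathcal Q$ be a family of closed balls covering $\Omega$, with any distribution $\nu$, and let $\beta>0$.*

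*(a) Every certifying scheme for these range queries satisfies*
$$\bar T+\beta\bar S\ \ge\ \frac{\operatorname{cap}(\beta)}{120\,w\ell\log_2n}.$$

*(b) There is an inverted file, with buckets independent of $X$ and cells of $O(\log(n|\Omega|))$ bits, that satisfies*
$$\bar T+\beta\bar S\ \le\ (1+3\ln|\Omega|)\operatorname{cap}(\beta).$$

*In particular, let $\log|\Omega_d|=n^{o(1)}$. A light certifying scheme with expected time at most $n^{a+o(1)}$ and expected storage at most $n^{b+o(1)}$ exists if and only if*
$$\operatorname{cap}(n^{a-b})\le n^{a+o(1)}.$$

*Proof.* (a) Let $\pi$ be $\beta$-diffuse, and put $Q_y=\{B\in\mathcal Q:y\in B\}$. By Definition 4.2,
$$\mathcal I\subset\mathcal X_{\mathcal Q}\cup\bigcup_{y\in X}(Q_y\times\{y\}).$$
Since $P(y\in X)\le\min(1,n\mu(y))$, we have $P(y\in X)(1+n\mu(y))\le2n\mu(y)$. By (1), the expected $\pi$-measure of the last union is therefore at most
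$$2\sum_yn\mu(y)\,(\nu(Q_y)+\beta)\le2(\bar T+\beta\bar S).$$
Here we used that $\sum_yn\mu(y)\nu(Q_y)$ is the expected size of the output, and that $S\ge n$.

Apply Theorem 7.4 to typical samples and take expectations:
$$(1-1/n)\,\pi(\mathcal I)\le(K+2)(\bar T+\beta\bar S).$$
Thus $\operatorname{cap}(\beta)\le3K(\bar T+\beta\bar S)$, as required.

(b) Give the rectangle $Q\times A$ the cost $(\nu(Q)+\beta)(1+n\mu(A))$. By linear programming duality, $\operatorname{cap}(\beta)$ is the least cost of a fractional cover of $\mathcal I$ by rectangles. The greedy algorithm finds a cover whose cost is at most $1+\ln|\mathcal I|$ times the fractional optimum [Chv79]. There are at most $|\Omega|^2$ different balls, so $|\mathcal I|\le|\Omega|^3$.

Let $(Q_j\times A_j)_j$ be this cover. It has at most $|\Omega|^3$ members. Store each $A_j$ as in Example 4.4, with its first cell at address $j$. A query $B$ reads the buckets for which $B\in Q_j$. These buckets cover $B$, so the answer is found and certified. Finally,
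$$\bar T=\sum_j\nu(Q_j)(1+n\mu(A_j)),\qquad\bar S=\sum_j(1+n\mu(A_j)),$$
so $\bar T+\beta\bar S$ is the cost of the cover.

For the last assertion, take $\beta=n^{a-b}$ in (a) and (b). ∎

### 8.2 Cursed domains

For nearest neighbour queries, Theorem 7.4 gives a bound on almost every query.

**Lemma 8.2.** *Suppose that the domains have a $c$-near coupling of type $(u,v,M)$. With storage at most $S$, almost all $c$-approximate queries take time at least*
$$t_0=S^{-u}\left(\frac{n^{1/(1+v)}}{KM\ln n}\right)^{1+u}.$$
*In particular, if there is a near coupling of correlation $\sigma$, almost all nearest neighbour queries take time at least*
$$\frac{n^{1-2\sigma\sqrt{\ln S/\ln n}}}{K\ln n}. \tag{3}$$

*Proof.* For $z\ge0$, $b>0$ and $0<\gamma\le1$, we have $z^\gamma\le(z+b)b^{\gamma-1}$. Apply this to $z=\mu(Q)$ with $b=\beta=t_0/S$, and to $z=\mu(A)$ with $b=1/n$. It follows that $\pi/Z$ is $\beta$-diffuse, where
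$$Z=M\beta^{-u/(1+u)}n^{-1/(1+v)}.$$
Let $X$ be typical, take any index on it, and let $G=\{q:t(q)<t_0\}$. By Theorem 7.4,
$$\pi(\mathcal X_G)\le2Kt_0Z=2/\ln n.$$

The set $F=\{q:\rho(q,X)\le cr\}$ does not depend on the index, and has expected measure $o(1)$. So $\mu(F)=o(1)$ with probability $1-o(1)$. A query outside $F$ must exclude every point within distance $r$ of it. Therefore
$$\mu(G)\le\pi(\mathcal X_G)+\mu(F)+\pi\{\rho(q,y)>r\}=o(1).$$

For (3), take $v=\sigma\sqrt{\ln S/\ln n}$ and $u=\sigma^2/v$. Then $S^{-u}=n^{-v}$ and $n^{1/(1+v)}\ge n^{1-v}$. If the expression in parentheses in $t_0$ is at least 1, we may drop the exponent $1+u$. Otherwise (3) is less than 1, and there is nothing to prove. ∎

**Theorem 8.3.** *On a classical domain with $d=\omega(\log n)$, and with storage at most $S$, almost all nearest neighbour queries take time at least*
$$\frac{n^{1-C\sqrt{\ln S/d}}}{40\,w\ell\log_2^2n},$$
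*where $C$ depends only on the family of domains. In particular, if $S=2^{o(d)}$ and $w=n^{o(1)}$, they take time at least $n^{1-o(1)}/\ell$.*

*Proof.* Substitute Lemma 6.3(a) in (3), and put $C=2C_0$. ∎

For $\ell\le n^{1-\varepsilon}$, the last bound is at least $n^{\varepsilon-o(1)}$. This is superpolynomial in $d=n^{o(1)}$, so **the conjecture of Sect. 3 holds for all certifying indexes with width $n^{o(1)}$ and tags of at most $n^{1-\varepsilon}$ bits.** By Example 4.5, tags of $nd=n^{1+o(1)}$ bits would cover all deterministic structures.

The bound also applies to range queries of radius at least $\rho(q,X)$, which are the queries of [Vol09], because they must exclude every point closer than the nearest neighbour.

**Theorem 8.4.** *Fix $\delta>0$ and $b\ge1$. Let $N_d$ be arbitrary normed spaces of dimension $d$, with $\ln d=\omega((\ln\ln n)^2)$. They carry probability measures for which, in any light format and with storage $n^b$, almost all nearest neighbour queries take time at least $n^{1-\delta}$.*

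*Proof.* Choose $\sigma\in(0,1)$ with $2\sigma\sqrt b<\delta$, and substitute Lemma 6.4 in (3). ∎

**Theorem 8.5.** *Fix $c>1$ and $a,b\ge0$, and let $d=\omega(\log n)$. Suppose that a light certifying scheme on $\Sigma^d$ has storage $n^{1+b+o(1)}$ and answers $c$-approximate queries in expected time $n^{a+o(1)}$. Then*
$$c\sqrt a+(c-1)\sqrt b\ \ge\ \sqrt{2c-1}.$$

*Proof.* Fix $\sigma\in(1-1/c,1)$ and $u>0$. Lemmas 6.3(b) and 8.2 give
$$a+u(1+b)\ge\frac{1+u}{1+\sigma^2/u},$$
which is equivalent to $(a+ub)(1+\sigma^2/u)\ge1-\sigma^2$. The infimum of the left side over $u$ is $(\sqrt a+\sigma\sqrt b)^2$. Now let $\sigma$ decrease to $1-1/c$. ∎

### 8.3 Concentration is not enough

**Theorem 8.6.** *Fix $a\in(0,1)$, and let $d=(\log n)^{\omega(1)}$ and $d=n^{o(1)}$. On the normal Lévy family $W_a^d$, an inverted file with storage $O(n^{1+a})$ answers nearest neighbour queries in expected time at most $n^{a+o(1)}$. In any light format and with any polynomial storage, almost all queries take time at least $n^{a-o(1)}$.*

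*Proof.* Put $j=\lfloor\ln n/\ln m\rfloor-1$. Then $m\le n/m^j<m^2$ and $\binom dj\le m^{aj}\le n^a$.

As buckets, take the whole domain and all the sets obtained by fixing the letters in $j$ places. The storage is
$$\binom dj(m^j+n)+n+1=O(n^{1+a}).$$
A query $q$ reads the $\binom dj$ buckets of the second kind that contain it. The expected time is at most $n^a(1+m^2)=n^{a+o(1)}$.

If one of these buckets holds a datapoint, then every word at least as close to $q$ agrees with $q$ in $j$ or more places, and so lies in a bucket that was read. The answer is then found and certified. Otherwise the query reads the whole dataset. This has probability at most $(1-m^{-j})^n\le e^{-m}\le1/n$, and so adds $O(1)$ to the expected time.

For the lower bound, let $S\le n^b$. Lemmas 6.5 and 8.2, with $u=1/(p-1)$ and $1/(1+v)=\gamma$, give time at least $n^{\gamma-b/(p-1)-o(1)}$. Let $p\to\infty$ and $\gamma\to a$. ∎

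The exponent 1 is supplied by the Hamming cube.

**Remark 8.7.** The balls of $W_a^d$ have VC dimension $O(d\log d)$, and the median distance is $1-o(1)$. The argument of [Vol09] therefore still shows that pivot tables need $n^{1-o(1)}$ distance computations there. On these domains, the failure of pivot tables is a defect of the scheme, and other indexes do polynomially better.

### 8.4 Conclusion

For light certifying indexes on random samples, indexability is equivalent to small capacity. Adapting the index to the sample gains at most a factor $n^{o(1)}$ over an inverted file designed for the underlying distribution. As is usual in the cell probe model, Theorem 8.1(b) counts memory accesses only. It does not claim that the buckets of a query can be computed quickly on an arbitrary domain.

Earlier results on exact search in high dimensions treated individual families of schemes: pivot tables [Vol09, Pes12], metric trees [Pes13], indexes based on convex regions [Sha06] and, recently, k-d trees [Baz26]. On the classical domains, and for decision functions of VC dimension $n^{o(1)}$, Theorem 8.3 raises the bound $n^{1/4}$ of [Pes13] to $n^{1-o(1)}$. It also allows storage $2^{o(d)}$ and an arbitrary search algorithm. In fixed dimension, Erickson [Eri00] proved lower bounds for emptiness queries in a related model, that of partition graphs.

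The closest results on trade-offs concern approximate search. Panigrahy, Talwar and Wieder [Pan10] introduced robust expansion, to which (1) is closely related. Their general cell probe bounds become trivial long before the time reaches $n^\varepsilon$, and their stronger bounds apply to dynamic structures of low contention. Andoni, Laarhoven, Razenshteyn and Waingarten [And17] proved the inequality of Theorem 8.5 for lists chosen independently of the data, and attained it with a randomized algorithm. Andoni and Razenshteyn [And16] treated data-dependent hash functions of bounded description length. Theorem 8.5 gives the whole curve for data-dependent indexes with adaptive search. Unlike those results, it requires certified answers.

Several of our tools are borrowed. The combination of VC theory with high-dimensional geometry follows [Vol09]. The use of hypercontractivity in this subject goes back to [Mot07]. The duality between rectangle bounds and fractional covers is standard in communication complexity [Kar95]. Sampling combined with reweighting or minimax, as in Lemma 7.3, appears in [Cha89] and [Mor16]. The buckets in Theorem 8.6 are an exhaustive form of the coordinate sampling of [Ind98]. Our contribution is the tagged model, its reduction to fractional covers, and the characterization and lower bounds that follow.

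Two problems remain. The first is to pass from tags of $n^{1-\varepsilon}$ bits to tags of $n^{1+o(1)}$ bits, which would settle the conjecture for deterministic structures. The second is to prove Theorem 8.4 under the sole assumption $d=\omega(\log n)$.
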